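# StableXPlain: Privately Explaining Aggregates over Joins with Near Instance-Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Explaining a query answer means measuring how a comparison between two groups changes when some tuples are removed. DPXPlain does this under differential privacy (DP) for a single table, using an influence function redesigned to have low sensitivity. Over joins there is no useful sensitivity bound, and influences are differences and ratios whose terms cancel. The known efficient instance-optimal mechanisms for joins rely on monotonicity, and the general ones take superpolynomial time.

We remove both restrictions. For every fixed semialgebraic function of join aggregates, we give a polynomial-time $\varepsilon$-DP mechanism whose output lies, with high probability, between the smallest and largest values the function takes after deleting at most $\Lambda$ users. Here $\Lambda$ is polynomial in $1/\varepsilon$ and polylogarithmic in the other parameters. The guarantee extends to a table of top-$k$ explanations with their influences and ranks. Our main tool is a randomized deletion of few users after which the sign of a bounded-degree polynomial is nearly independent of any one user. Under the planted dense subhypergraph conjecture, the exponent in $\Lambda$ must grow with the size of the join, and no such theorem holds for COUNT DISTINCT.

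## 1 Introduction

*Differential privacy (DP)* [11] lets a curator publish query answers while limiting what they reveal about any person. An analyst who sees a surprising answer will want to know where it comes from. The DPXPlain framework of Tao, Gilad, Machanavajjhala and Roy [24] supports this in three phases. It answers a group-by query, checks a comparison between two groups, and lists the predicates whose removal most affects that comparison.

DPXPlain handles one table, and it replaces the natural influence of a predicate by a surrogate with low global sensitivity. Its authors list joins as their first open direction. The following example shows the difficulty.

**Example 1.1.** A table of trades is joined with its buyers and sellers, who are the users to be protected. The analyst asks why the average price in 2025 exceeds that in 2024. Suppose that many disjoint pairs of users trade once in each year, at prices spanning many orders of magnitude, and that every price rises by exactly 1. Deleting one user can move either average enormously. Yet the difference of the averages equals 1 as long as any pair remains.

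Releasing the sums and counts separately buries this difference in noise. An accurate mechanism must use the cancellation between them. The same issue arises for the influence of a predicate, which combines four averages.

Efficient instance-optimal mechanisms are known for nonnegative sums over joins [6, 10] and for some other monotone queries [13]. Linder, Raskhodnikova, Smith and Steinke [17] handle every function with a finite range $Y$. With probability $1-\beta$, their output lies between two values obtained by deleting at most $\lambda=O(\varepsilon^{-1}\log(|Y|/\beta))$ of the $n$ users. This takes $n^{O(\lambda)}$ evaluations, which they show is essentially necessary for black-box functions. Our mechanism, StableXPlain, achieves this form of guarantee in polynomial time for functions of join aggregates. In Example 1.1, given polylogarithmically many pairs, it returns exactly 1 with high probability.

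### Our Contributions

- We give a polynomial-time, pure DP mechanism for **every fixed semialgebraic function of join aggregates** (Theorem 4.5). This includes signed sums, differences of averages, correlations, and regression coefficients in fixed dimension. Self-joins are allowed, and no bound on a user's contribution is needed. To our knowledge, the result is new even for a signed sum over a single self-join.
- We obtain **private explanation tables over joins for unmodified influence functions**. The deletion radius is polylogarithmic in the number of predicates.
- We prove a **stable deletion theorem** for bounded-degree polynomials (Theorem 4.3). It uses a hitting set algorithm whose sensitivity does not depend on the size of the optimum (Proposition 4.1).
- We show **conditional limits** (Theorem 5.2). At degree $r$, efficient mechanisms need an exponent of at least $r$ in the radius.

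These are results in data complexity. The exponents depend only on the form of the query, but they are very large, and we make no claim of practicality.

## 2 Preliminaries

**Databases.** A database $D$ has a set $V$ of at most $n$ users, where $n\ge2$ is public. Each tuple is owned by a bounded number of users. For $S\subseteq V$, the sub-database $D[S]$ keeps the tuples whose owners all lie in $S$. For a statistic $f$, we abbreviate $f(D[S])$ to $f(S)$.

**Differential Privacy.** The databases $D$ and $D[V\setminus\{x\}]$ are *neighbors*. This covers tuple-level privacy, user-level privacy with foreign keys, and node privacy in graphs. A mechanism $\mathcal M$ is $\varepsilon$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]$ for all neighbors $D,D'$, in either order, and all events $E$.

**Join Aggregates.** A join aggregate is a low-degree polynomial in the indicators of the users who are present.

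**Definition 2.1 (Aggregate).** A *degree-$r$ aggregate* is a polynomial-time statistic $g$ that has, on each database, the form
$$g(S)=\sum_{E\subseteq S,\ |E|\le r}w(E)\qquad(S\subseteq V)$$
for integers $w(E)$ of arbitrary sign.

COUNT and fixed-point SUM over a fixed select-join query have this form, with $r$ the largest number of owners of a join result. The weights can be recovered by Möbius inversion. A product of aggregates of degrees $r$ and $r'$ has degree $r+r'$.

The *derivative* of $g$ along a set $T$ is
$$\partial_Tg(S)=\sum_{T\subseteq E\subseteq S\cup T}w(E).$$
It vanishes when $|T|>r$, and $\partial_\emptyset g=g$. For $W\subseteq S$, inclusion–exclusion gives
$$\partial_Tg(S\setminus W)=\sum_{U\subseteq W\setminus T}(-1)^{|U|}\,\partial_{T\cup U}\,g(S).\tag{1}$$
At most $(|W|+1)^r$ of these terms are nonzero.

**Definition 2.2 (Semialgebraic Statistic).** A statistic is *semialgebraic* if it equals $\varphi(g_1,\dots,g_d)$, where the $g_i$ are degree-$r$ aggregates and the graph of the fixed function $\varphi:\mathbb R^d\to\mathbb R$ is defined by a Boolean combination of polynomial inequalities with rational coefficients.

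This covers any fixed expression using arithmetic, roots, min, max and case distinctions, with a fixed convention for undefined cases such as empty groups.

**Definition 2.3 (Test).** A *test of type $(r,L)$* is a Boolean function of the signs, in $\{-,0,+\}$, of $L$ degree-$r$ aggregates.

By the Tarski–Seidenberg theorem (Appendix A.6), the conditions $v\,\varphi(z)\ge u$ and $\varphi(z)>\varphi(z')$ are fixed Boolean combinations of integer polynomial inequalities in their variables. So comparing a semialgebraic statistic with a rational $u/v$, or with another statistic having the same $\varphi$, is a test whose type depends only on $r$ and $\varphi$.

**Conventions.** Constants in $O(\cdot)$ may depend on $r$, $L$ and $\varphi$. We write $\log$ for $\log_2$. We assume exact sampling from explicitly given finite distributions.

## 3 Private Explanations over Joins

**User Question and Influence.** As in [24], the analyst asks why the answer $o_i$ of one group exceeds the answer $o_j$ of another. A public set $\mathcal P$ contains $m$ explanation predicates. Intervening with $p$ removes the base tuples, or the join results, that satisfy $p$. If $o_i^p,o_j^p$ are the answers afterwards, the natural influence is
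$$f_p=(o_i-o_j)-(o_i^p-o_j^p).$$
For COUNT, SUM and AVG, this is a semialgebraic function of the sums and counts before and after the intervention. So are the normalized influences of Scorpion [27] and DPXPlain. We allow any family $f_p=\varphi(g_{p,1},\dots,g_{p,d})$ whose aggregates can be evaluated in polynomial time given $p$.

**Accuracy.** Outputs lie in a public finite arithmetic progression $Y$ of rationals, which may be exponentially long. Let $\bar f$ be $f$ clipped to $[\min Y,\max Y]$ and rounded down to $Y$.

**Definition 3.1 (Deletion Range).** Let $\mathcal N_\Lambda=\{S\subseteq V:|V\setminus S|\le\Lambda\}$. Define
$$f^-=\min_{S\in\mathcal N_\Lambda}\bar f(S),\qquad f^+=\max_{S\in\mathcal N_\Lambda}\bar f(S).$$
Let $\operatorname{rank}^-(p)$ be one plus the number of $p'$ with $f_{p'}(S)>f_p(S)$ for *all* $S\in\mathcal N_\Lambda$. Define $\operatorname{rank}^+(p)$ likewise with *some* in place of *all*.

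The true rounded value lies in $[f^-,f^+]$, and the true rank lies in $[\operatorname{rank}^-,\operatorname{rank}^+]$. These ranges bound the error. They are not themselves released.

**Observation 3.2.** An output in $[f^-,f^+]$ estimates $\bar f(V)$ with error at most $W=f^+-f^-$. Every $\varepsilon$-DP mechanism has error at least $W/(4\Lambda)$, with probability at least $1/(1+e^\varepsilon)$, on some member of $\mathcal N_\Lambda$.

Indeed, along a chain of deletions from $V$ to one of the two extremes, some step changes $\bar f$ by at least $W/(2\Lambda)$. Applying DP to that step gives the bound. So an output in the deletion range is down-neighborhood optimal [10, 13] within a factor $4\Lambda$.

**New Challenges.** There are $n^{\Theta(\Lambda)}$ nearby sub-databases, and optimizing even a quadratic aggregate over them includes the densest $\Lambda$-subgraph problem. We must therefore land in the deletion range without computing it. We split this task into three problems.

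**Problem 1 (Stable Deletion).** Given a test, efficiently sample $S\in\mathcal N_\Lambda$ so that the distribution of the test's outcome on $S$ barely depends on any one user.

**Problem 2 (Score with Low Sensitivity).** Give each test a low-sensitivity score that is 1 if the test holds throughout $\mathcal N_\Lambda$ and 0 if it fails throughout $\mathcal N_\Lambda$.

**Problem 3 (Private Explanation Table).** Privately release $k$ leading predicates, with influences and ranks inside their deletion ranges.

## 4 Computing Explanations Under DP

Sections 4.1 and 4.2 solve Problem 1. Sections 4.3 and 4.4 solve Problems 2 and 3, and Section 4.5 states the overall guarantee. We give the ideas here and the full proofs in Appendix A.

### 4.1 Stable Hitting Sets

We will need to delete a user from every set that has a large derivative. A greedy choice is unsuitable, because one extra user can set off a long cascade of different choices.

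Let $\alpha$ assign a weight in $[0,j+1]$ to each $j$-subset of $V$. Call $\alpha$ *$t$-thin* if there are no $t$ pairwise disjoint sets of weight at least 1.

**Proposition 4.1 (Stable Hitting Set).** Fix $j\ge1$. For integers $t,\sigma\ge1$ and $K\ge2$, there are integers $M\le(t\sigma K)^{O(1)}$ and $\sigma'\le(\sigma K)^{O(1)}$, with $\sigma'$ independent of $t$, and a randomized polynomial-time procedure Hit with the following properties.

1. Hit$(V,\alpha)$ either aborts or returns a set $H$ of at most $jM$ users that meets every set of weight $j+1$. It never aborts if $\alpha$ is $t$-thin.
2. Suppose $(V,\alpha)$ and $(V',\alpha')$ are $t$-thin, $|V\triangle V'|\le\sigma$, and $|\alpha-\alpha'|\le1/M$ on their common sets. Then the runs can be coupled so that $|H\triangle H'|\le\sigma'$, except with probability $O(1/K)$.

The procedure first builds a sunflower kernel using random thresholds. It then repeatedly replaces sets by popular subsets, with independent coins that hide the effect of the differing users. At the end every user lies in few sets, and Hit returns the union of the sets.

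### 4.2 Stable Deletion for a User Question

We seek a sub-database on which the value of $g$ dominates its derivatives. This may be impossible for all users at once, for instance when their contributions decay geometrically. So we allow a set $P$ of *pinned* users with large derivatives, and require neighboring runs to pin the same users.

**Proposition 4.2 (Regularization).** Let $g$ have the form in Definition 2.1, with $|g|\ge1$ everywhere and $|V|\le n$. For integers $\sigma,B\ge1$ and $K\ge\max(2,\log n)$, there are integers $\Lambda\le(\sigma KB)^{O(1)}$ and $\sigma^*\le(\sigma K)^{O(1)}$, with $\sigma^*$ independent of $B$, and a randomized polynomial-time procedure Regularize. It always returns disjoint $F,P\subseteq V$ with $|V\setminus F|\le\Lambda$, and it has the following properties.

1. Except with probability $O(1/K)$, every nonempty $T\subseteq F$ satisfies $|\partial_Tg(F\cup P)|\le|g(F\cup P)|/B$.
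2. Runs for the same $g$ on user sets $V,V'$ with $|V\triangle V'|\le\sigma$ can be coupled so that $P=P'$ and $|F\triangle F'|\le\sigma^*$, except with probability $O(1/K)$.

**The procedure.** Regularize maintains *free* users $F$, *frozen* users $Z$, and a number $\Phi$. Initially $(F,Z,\Phi)=(V,\emptyset,1)$. It measures derivatives by
$$a(T)=\Big(\mathbb E_{Q}\big[\partial_Tg(F\cup Q)^2\big]\Big)^{1/2},$$
where $Q$ is a uniformly random subset of $Z$. For $j=r,r-1,\dots,1$, it performs the steps below, with parameters fixed in Appendix A.2. Within a level, $a$ refers to the state at the start of that level.

1. **Freeze.** Independently place each free user in one of $N_j$ buckets, each with probability $\rho_j$, or in no bucket. From each bucket with at least $j$ users, draw one $j$-subset $T$ with probability proportional to $b(T)^{2\kappa_j}$, where $b(T)^2=a(T)^2+\Phi^2/N_j$. Let $\mathcal T_j$ be the family of drawn sets, and put $\tilde\Phi^2=\Phi^2+\sum_{T\in\mathcal T_j}a(T)^2$.
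2. **Delete.** Run Hit on $F\setminus\bigcup\mathcal T_j$ with weights $\alpha(T)=\min\{j+1,\ A_j\,a(T)/\tilde\Phi\}$. If it aborts, return $(V,\emptyset)$.
3. **Update.** Move $\bigcup\mathcal T_j$ from $F$ to $Z$, remove the output of Hit from $F$, and set $\Phi=\tilde\Phi$.

Finally, draw $P\subseteq Z$ with probability proportional to $g(F\cup P)^2$, and return $(F,P)$.

Intuitively, freezing many disjoint sets with large derivatives makes $g$ fluctuate on the scale $\Phi$. Few disjoint sets still have derivatives that matter on this scale, and Hit removes them. Any particular user is unlikely to be frozen. Because $\sigma^*$ does not depend on $B$, we can take $B$ large enough that the remaining difference between two runs cannot change the sign of $g$.

**Theorem 4.3 (Stable Deletion).** Fix $r$ and $L$. There are a constant $C$ and a randomized algorithm with the following property. Given $D$, degree-$r$ aggregates $g_1,\dots,g_L$ and $\eta\in(0,1/2]$, it returns a set $S\in\mathcal N_\Lambda$, where $\Lambda=(\eta^{-1}\log n)^C$. On neighboring databases, the distributions of
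$$\big(\operatorname{sign}g_1(S),\dots,\operatorname{sign}g_L(S)\big)$$
have total variation distance at most $\eta$. The running time is polynomial in the input size, $\log n$ and $1/\eta$.

### 4.3 Scores with Low Sensitivity

For a test $\psi$, run Theorem 4.3 on its aggregates and define $\pi_\psi(D)=\Pr[\psi(S)\text{ holds}]$. The theorem immediately solves Problem 2.

**Corollary 4.4.** The score $\pi_\psi$ changes by at most $\eta$ between neighboring databases. It equals 1 if $\psi$ holds throughout $\mathcal N_\Lambda$, and 0 if $\psi$ fails throughout $\mathcal N_\Lambda$.

The mechanism uses the empirical score $\hat\pi_\psi$, the average over $q$ independent runs. Each empirical score is computed when first needed and then stored. Note that $\hat\pi_\psi>0$ implies that $\psi$ holds somewhere in $\mathcal N_\Lambda$, and $\hat\pi_\psi<1$ implies that it fails somewhere.

### 4.4 Private Top-k Explanations

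All choices use the exponential mechanism [18], which picks an option with probability proportional to $\exp(\gamma_0\cdot\text{score})$. Let Ask$(s)$ choose between "yes" with score $s$ and "no" with score $1-s$.

A binary search with Ask treats its first position as "yes" and a position past the last as "no". It ends at a "yes" whose successor is a "no", whether or not the scores are monotone. Starting with $\mathcal P_1=\mathcal P$, StableXPlain does the following for $u=1,\dots,k$.

1. **Influence.** Search over $y\in Y$ using Ask$\big(\max_{p\in\mathcal P_u}\hat\pi_{[\bar f_p\ge y]}\big)$. Call the result $y_u$.
2. **Predicate.** Choose $p_u\in\mathcal P_u$ using the scores $\hat\pi_{[\bar f_p\ge y_u]}$. Set $\mathcal P_{u+1}=\mathcal P_u\setminus\{p_u\}$.
3. **Rank.** Search over $t\in\{0,\dots,m-1\}$, applying Ask to the $t$-th largest of the scores $\hat\pi_{[f_p>f_{p_u}]}$ for $p\in\mathcal P\setminus\{p_u\}$. If the result is $t$, set $R_u=t+1$.

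Step 3 uses an idea of DPXPlain: order statistics of low-sensitivity scores have low sensitivity, so ranks can be found by noisy binary search [24].

### 4.5 Putting it All Together

**Theorem 4.5 (Main Theorem).** Fix $r$ and $\varphi$. There is a constant $C$ such that the following holds for all $\varepsilon\in(0,1]$, $\beta\in(0,1/2]$ and $1\le k\le m$, with
$$\Lambda=\Big(\frac k\varepsilon\,\log\frac{nm|Y|}{\beta}\Big)^{C}.$$

1. StableXPlain is $\varepsilon$-DP.
2. Its running time is polynomial in the size of $D$, the descriptions of $\mathcal P$ and $Y$, and $m$, $1/\varepsilon$ and $\log(n/\beta)$.
3. On every database, with probability at least $1-\beta$, all rows $(p_u,y_u,R_u)$ satisfy
$$\max_{p\in\mathcal P_u}f_p^-\ \le\ y_u\ \le\ f_{p_u}^+,\qquad \operatorname{rank}^-(p_u)\le R_u\le\operatorname{rank}^+(p_u).$$

In particular, taking $m=k=1$, every semialgebraic statistic $f$ has a polynomial-time $\varepsilon$-DP estimate that lies in $[f^-,f^+]$ with probability at least $1-\beta$.

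The theorem covers all three phases, whose privacy budgets add. Phase 1 applies it to each requested group answer. Phase 2 applies it to the indicator of $o_i>o_j$, so the verdict is correct unless deleting $\Lambda$ users can change it. Phase 3 is the full table. If the deletion range of each true top-$k$ predicate lies strictly above those of all later predicates, the table lists exactly the true top $k$ with their exact ranks.

When $m=1$, the proof uses only that the conditions $\bar f\ge y$ are tests of a fixed type. So it also covers MIN, MAX and quantiles over joins, since comparing a quantile with $y$ amounts to comparing two counts.

## 5 Limits of Efficient Explanations

With unlimited time, a radius linear in $1/\varepsilon$ suffices [17]. We show that a larger power is the price of efficiency, under the following assumption. Dhawan, Mao and Wein [8] prove its analogue for low-degree tests.

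**Conjecture 5.1 (Planted Dense Subhypergraph).** Fix $r\ge2$, $0<a<b<r-1$ and $0<c<1/2$ with $a>bc$. In the null model, each $r$-subset of $[n]$ is independently an edge with probability $n^{-b}$. In the planted model, each vertex independently joins a hidden set with probability $n^{c-1}$, and $r$-subsets of that set instead have edge probability $n^{-a}$. No randomized polynomial-time algorithm distinguishes the models with error $o(1)$.

**Theorem 5.2.** Say that a statistic *admits exponent $C$* if, for all $\varepsilon\in(0,1]$, an $\varepsilon$-DP mechanism running in time polynomial in the input size and $1/\varepsilon$ lands in its deletion range of radius $O((\varepsilon^{-1}\log n)^C)$ with probability at least $0.9$. Assume Conjecture 5.1.

1. For each $r\ge2$, some signed sum of self-join counts of degree $r$ admits no exponent $C<r$.
2. COUNT DISTINCT under user-level privacy admits no constant exponent.

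Both statements hold with an output grid of polynomially many consecutive integers.

The idea is that a private mechanism must nearly ignore a small planted set. Comparing its answer with the true answer then detects that set. The reduction uses polynomially small $\varepsilon$.

## 6 Related Work

**Explanations for query results.** Explanation by intervention is developed in [21, 27], and DPXPlain [24] brought it to DP. The appendix of [24] proposes ranking arbitrary influences through their extreme values on nearby databases. It does not give an efficient way to obtain tight bounds on those values. Our guarantee uses deletions only, and our algorithm never computes the extremes.

**Instance-optimal privacy.** The recursive mechanism [6], R2T [10] and the shifted inverse mechanism [13] rely on monotonicity. The deletion-range guarantee comes from [13, 17], and Afzali, Ashtiani and Smith [2] extend it to vectors. These general mechanisms have a much smaller radius than ours, but they enumerate sub-databases. The methods of [4, 23] reduce the number of evaluations by discarding much more data. Efficient estimators that exploit cancellation are known under concentration or distributional assumptions [5, 16, 22]. Our guarantee holds on every database.

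**Techniques.** Sunflower kernels for hitting set are classical [12, 14]. Random buckets appear in sample-and-aggregate [19] and in kernelization by sampling [7]. Proposition 4.2 is in the spirit of regularity lemmas for polynomial threshold functions [9], with the added requirement that the restriction itself be stable. Stability of combinatorial outputs is studied in [1, 26]. Absorbing a concentrated sampling error into pure DP follows Tětek [25]. Deriving hardness from group privacy follows Georgiev and Hopkins [15].

## 7 Future Work

Our exponent for a degree-$r$ aggregate is far above the conditional lower bound $r$. Closing this gap is the main step toward a usable system. It is also open whether the radius must depend on $n$. Finally, differences of two quantiles and interventions that cascade recursively [21] are not covered by our tests.

## References

1. I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672.
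2. M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477.
3. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
4. G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.
5. K. Chaudhuri, P.-L. Loh, S. Pandey, P. Sarkar. On differentially private U statistics. NeurIPS 2024.
6. S. Chen, S. Zhou. Recursive mechanism: towards node differential privacy and unrestricted joins. SIGMOD 2013.
7. R. Chitnis et al. Kernelization via sampling with applications to finding matchings and related problems in dynamic graph streams. SODA 2016.
8. A. Dhawan, C. Mao, A. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135.
9. I. Diakonikolas, R. Servedio, L.-Y. Tan, A. Wan. A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions. CCC 2010.
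10. W. Dong, J. Fang, K. Yi, Y. Tao, A. Machanavajjhala. R2T: instance-optimal truncation for differentially private query evaluation with foreign keys. SIGMOD 2022.
11. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
12. P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.
13. J. Fang, W. Dong, K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS 2022.
14. J. Flum, M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.
15. K. Georgiev, S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. arXiv:2211.00724.
16. S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.
17. E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268.
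18. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
19. K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
20. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
21. S. Roy, D. Suciu. A formal approach to finding explanations for database queries. SIGMOD 2014.
22. A. Sealfon, J. Ullman. Efficiently estimating Erdős–Rényi graphs with node differential privacy. NeurIPS 2019.
23. G. Steinke, T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322.
24. Y. Tao, A. Gilad, A. Machanavajjhala, S. Roy. DPXPlain: privately explaining aggregate query answers. arXiv:2209.01286.
25. J. Tětek. Additive noise mechanisms for making randomized approximation algorithms differentially private. arXiv:2211.03695.
26. N. Varma, Y. Yoshida. Average sensitivity of graph algorithms. SODA 2021.
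27. E. Wu, S. Madden. Scorpion: explaining away outliers in aggregate queries. PVLDB 2013.

## A Theorems and Proofs

The standard results we use are stated in Appendix A.6. In every coupling, primes denote the second run. Once a coupling fails, the two runs continue independently.

### A.1 Stable Hitting Sets

*Proof of Proposition 4.1.* Hit has two stages. When comparing two runs, write $X=V\triangle V'$. Say that two families *agree off $X$* if they have the same members disjoint from $X$.

**Stage 1: building a kernel.** Set $\theta_0=t$ and, for $i=1,\dots,j$,
$$J_i=i!\,(2\theta_{i-1})^i,\qquad \theta_i=2j\sigma KJ_i.$$
Let $M=K\sum_iJ_i$.

For $1\le|C|<j$, let $\nu_z(C)$ be the fractional matching number of the family
$$\{T\setminus C:\ T\supseteq C,\ \alpha(T)\ge z\}.$$
This is the largest total of nonnegative weights on its members with load at most 1 on each user, and it is computable by linear programming. For $|C|=j$, let $\nu_z(C)=\infty$ if $\alpha(C)\ge z$, and $\nu_z(C)=0$ otherwise.

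Start with $\mathcal C=\emptyset$. In round $i=1,\dots,j$, draw $s$ uniformly from the grid $\{1,\dots,KJ_i\}/(KJ_i)$. An $i$-set is *eligible* if it contains no set chosen in an earlier round. It *passes at $s$* if
$$\nu_{i+s}(C)\ge(1+s)\theta_i.$$
Add all eligible passing sets to $\mathcal C$. After round $j$, abort if $|\mathcal C|>M$.

A set of weight $j+1$ passes in round $j$ for every $s$. Hence it contains a member of $\mathcal C$.

*Size.* Call an eligible $i$-set a *candidate* if $\nu_i(C)\ge\theta_i$. Only candidates can be chosen. We claim that a $t$-thin input has at most $J_i$ candidates in round $i$.

Suppose not. By the sunflower lemma, there are $h=2\theta_{i-1}+1$ candidates $C_1,\dots,C_h$ with a common pairwise intersection $C_0$, where $|C_0|<i$. We extend them to $j$-sets $T_l\supseteq C_l$ with $\alpha(T_l)\ge i$ and with the sets $T_l\setminus C_0$ pairwise disjoint. If $i=j$, take $T_l=C_l$. Otherwise choose the extensions one at a time. Each $T_l\setminus C_l$ must avoid at most $jh$ users, which is possible because $\nu_i(C_l)\ge\theta_i>jh$.

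If $C_0=\emptyset$, the sets $T_l$ contradict thinness. If $|C_0|=i_0\ge1$, then $C_0$ was eligible in round $i_0$. For every $s\le1$,
$$\nu_{i_0+s}(C_0)\ge\nu_i(C_0)\ge h>2\theta_{i_0}.$$
So $C_0$ was chosen, contradicting the eligibility of $C_1$. This proves the claim, and thin inputs never abort.

*Stability.* Use the same $s$ in both runs, and suppose the families agree off $X$ before round $i$. Then a set $C$ disjoint from $X$ is eligible in both runs or in neither.

Discarding the members that meet $X$ lowers a fractional matching by at most $\sigma$. Also $1/M\le1/(KJ_i)$ and $\theta_i/(KJ_i)\ge\sigma$. So if $C$ passes at a grid point in one run, it passes at the preceding grid point in the other.

The passing points form an initial segment of the grid. The runs therefore disagree on $C$ with probability at most $1/(KJ_i)$. There are at most $2J_i$ candidates in the two runs together. After all rounds, the families agree off $X$ except with probability $2j/K$.

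**Stage 2: reducing degrees.** Let $\Delta_0=(\sigma K)^2$, and let $\Delta_1$ be the least number of the form $2^h\Delta_0$, with $h\ge0$, that is at least $2^jM$. Process the sizes $i=j,j-1,\dots,2$ in turn.

While processing size $i$, let $\deg(C)$ count the current members of $\mathcal C$ of size $i$ that contain $C$. Put $c_l=2^{i-1}-2^{l-1}$ for $1\le l\le i$. Then $c_i=0$, and for $l<i$,
$$c_l\ge1,\qquad c_1+c_{l+1}=2c_l-1.\tag{2}$$
For $\Delta=\Delta_1,\Delta_1/2,\dots,\Delta_0$, perform the following round.

- For each $C$ with $1\le|C|<i$, put $z_C=\min\{1,\deg(C)/\Delta^{c_{|C|}}\}$. Mark $C$ independently with probability $z_C^2/(z_C^2+(1-z_C)^2)$.
- Add the marked sets to $\mathcal C$. Remove every member of size $i$ that contains a marked set.

Finally, return $H=\bigcup\mathcal C$.

Every member is always a nonempty subset of a Stage 1 member. So there are at most $2^jM$ members, and $|H|\le jM$. A member is removed only when one of its subsets is added, so $H$ meets every Stage 1 member. This proves part 1.

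At the start of each round,
$$\deg(C)\le(2\Delta)^{c_{|C|}}\qquad(1\le|C|\le i).\tag{3}$$
This holds initially by the choice of $\Delta_1$. It persists because every set with $z_C=1$ is marked. For the same reason, at the end each user lies in at most $\Delta_0^{2^j}$ members of each size.

*Stability.* Suppose the families agree off $X$ before a round. For $C$ disjoint from $X$,
$$|\deg(C)-\deg'(C)|\le\sum_{x\in X}\big(\deg(C\cup\{x\})+\deg'(C\cup\{x\})\big).$$
For fixed $x$ and $l<i$, bound a sum of squares by the largest term times the sum. By (2) and (3),
$$\sum_{|C|=l,\ x\notin C}\deg(C\cup\{x\})^2\le(2\Delta)^{c_{l+1}}\cdot2^i(2\Delta)^{c_1}=2^i(2\Delta)^{2c_l-1}.$$
Hence, on the sets disjoint from $X$, we have $\|z-z'\|_2=O(\sigma/\sqrt\Delta)$.

By Lemma A.2, the marks on these sets can be coupled to coincide except with probability $O(\sigma/\sqrt\Delta)$. When they coincide, the families still agree off $X$. Summing the geometric series over $\Delta$, and then over $i$, bounds the total failure probability by $O(\sigma/\sqrt{\Delta_0})=O(1/K)$.

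On success, $H\triangle H'$ is covered by the final members that meet $X$. So part 2 holds with $\sigma'=2j^2\sigma\Delta_0^{2^j}$, which does not depend on $t$. ∎

### A.2 Regularization

*Proof of Proposition 4.2.*

**Parameters.** First set $\sigma_r=\sigma$ and $\sigma_{j-1}=\sigma_j+\sigma'$, where $\sigma'$ is given by Proposition 4.1 for $(j,\sigma_j,K)$. Put $\sigma^*=\sigma_0$. These numbers do not depend on $B$.

Next set $B_0=BK^r(\sigma_0+1)^r$. For $j=1,\dots,r$ in increasing order, define
$$A_j=2(j+1)B_{j-1},\qquad N_j=16A_j^2,\qquad \rho_j=\frac1{N_j\sigma_jK},$$
$$t_j=N_jK\rho_j^{-j},\qquad \kappa_j=\lceil\log(n^rN_jK)\rceil.$$
Level $j$ calls Hit with parameters $(t_j,\sigma_j,K)$. Let $M_j$ be the resulting value of $M$. For a sufficiently large integer $c=c(r)$, put
$$\Lambda_j=\sum_{i\le j}i(N_i+M_i),\qquad \omega_j=\frac1{cK\kappa_jN_j^2M_j},\qquad B_j=\frac{(\Lambda_j+\sigma_j+1)^r}{\omega_j}.$$

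At most $\Lambda_j$ users leave $F$ from the start of level $j$ onward. There are constantly many definitions, each polynomially bounded in earlier quantities since $K\ge\log n$. So $\Lambda=\Lambda_r\le(\sigma KB)^{O(1)}$.

The numbers $a(T)^2$ are rational and can be computed from Fourier coefficients. Hit only compares weights with rationals, which can be done after squaring. The final set $P$ can be drawn one user at a time from conditional second moments. So the procedure runs in polynomial time.

**Step 1: a perturbation bound.** Suppose a state $(\tilde F,\tilde Z)$ arises from $(F,Z)$ by removing $W$ from $F$ and adding part of $W$ to $Z$. For uniform $\tilde Q\subseteq\tilde Z$, the set $Q=\tilde Q\cap Z$ is uniform in $Z$, and
$$\tilde F\cup\tilde Q=(F\cup Q)\setminus(W\setminus\tilde Q).$$
By (1) and the triangle inequality in $L^2$, every $T\subseteq F$ satisfies
$$\big\|\partial_Tg(\tilde F\cup\tilde Q)-\partial_Tg(F\cup Q)\big\|_2\le(|W|+1)^r\max_{T\subsetneq T'\subseteq F}a(T').\tag{4}$$
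The same bound holds for $|\tilde a(T)-a(T)|$. An empty maximum is 0.

**Step 2: derivatives become small.** We claim that, unless the run has aborted, the state at the start of level $j$ satisfies
$$a(T)\le\Phi/B_j\quad\text{for all }T\subseteq F\text{ with }|T|>j.\tag{5}$$
Here $j=0$ denotes the final state. For $j=r$, these derivatives vanish.

Assume (5), and let $T$ with $|T|\ge j$ remain free after level $j$. If $|T|=j$, then $\alpha(T)<j+1$, so $a(T)\le\tilde\Phi/(2B_{j-1})$. If $|T|>j$, the same bound follows from (5). By (4), the update changes $a(T)$ by at most $\omega_j\Phi\le\tilde\Phi/(2B_{j-1})$. This proves (5) for $j-1$.

**Step 3: aborting is unlikely.** Fix the state at the start of level $j$, and drop the subscript $j$. We show that $\alpha$ is $t$-thin except with probability $2/K$.

Let $\tau$ be the largest number such that $F$ contains $t$ disjoint $j$-sets, each with $a(T)\ge\tau$. If there are no $t$ disjoint $j$-sets, or if $\tau=0$, thinness is automatic. Otherwise fix such a family.

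Its members fall inside a given bucket independently, each with probability $\rho^j$. So the probability that some bucket contains none of them is at most
$$N(1-\rho^j)^t\le N/(\rho^jt)=1/K.$$
In each bucket, the drawn set has $b(T)$ below half of the bucket's maximum with probability at most $n^r4^{-\kappa}\le1/(NK)$.

Outside these events, all $N$ buckets contribute, and
$$\tilde\Phi^2=\sum_{T\in\mathcal T_j}b(T)^2\ge N\tau^2/4=4A^2\tau^2.$$
Then $\alpha(T)\ge1$ implies $a(T)\ge2\tau$. By the maximality of $\tau$, the weights are $t$-thin.

**Step 4: the value becomes large.** Consider the final state of a run that did not abort, and let $G(Q)=g(F\cup Q)$. We show that
$$\Phi=O(\|G\|_2).\tag{6}$$

For $T\in\mathcal T_j$, let $a_j(T)$ be the value of $a(T)$ when $T$ was drawn. By (4), (5) and the monotonicity of $\Phi$, the final value satisfies $|a(T)-a_j(T)|\le\omega_j\Phi$. We have $\Phi^2=1+\sum_j\sum_{T\in\mathcal T_j}a_j(T)^2$ and $\sum_j\sqrt{N_j}\,\omega_j\le1/2$. Therefore
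$$\Phi\le1+\Big(\sum_{T\text{ drawn}}a(T)^2\Big)^{1/2}+\Phi/2.$$

For $T\subseteq Z$, the function $Q\mapsto\partial_Tg(F\cup Q)$ is the iterated difference of $G$ in the coordinates of $T$. Parseval's identity gives
$$a(T)^2=4^{|T|}\sum_{E\supseteq T}\widehat G(E)^2.$$
The drawn sets are nonempty and pairwise disjoint, and $G$ has degree at most $r$. So each $E$ with $\widehat G(E)\ne0$ contains at most $r$ of them. Thus $\sum_{T\text{ drawn}}a(T)^2\le r4^r\|G\|_2^2$. Since $\|G\|_2\ge1$, (6) follows.

**Step 5: proof of part 1.** Let $\mu(Q)=\max_{\emptyset\ne T\subseteq F}|\partial_Tg(F\cup Q)|$. By hypercontractivity, (5), (6) and $K\ge\log n$,
$$\mathbb E\mu^2\le\Big(\sum_{\emptyset\ne T\subseteq F}\mathbb E|\partial_Tg(F\cup Q)|^{2K}\Big)^{1/K}\le(n+1)^{r/K}(2K)^r\frac{\Phi^2}{B_0^2}=O\Big(\frac{K^r\|G\|_2^2}{B_0^2}\Big).$$
The set $P$ has density $G^2/\|G\|_2^2$ with respect to the uniform distribution. Hence
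$$\Pr\big[|G(P)|<B\mu(P)\big]\le\frac{B^2\,\mathbb E\mu^2}{\|G\|_2^2}=O(1/K).$$
Together with Step 3, this proves part 1.

**Step 6: proof of part 2.** We maintain the following at the start of level $j$:
$$Z=Z',\qquad|F\triangle F'|\le\sigma_j,\qquad|\Phi-\Phi'|\le\Phi/B_j.\tag{7}$$
This holds initially. Assume it at level $j$, and again drop the subscript.

Give common users the same bucket assignment. Except with probability $N\rho\sigma_j=1/K$, no user of $F\triangle F'$ enters a bucket, and the buckets coincide.

For a $j$-set $T\subseteq F\cap F'$, compare both states with $(F\cap F',Z)$. By (4), (5) and $\Phi'\le2\Phi$,
$$|a(T)-a'(T)|\le3\omega\Phi.$$
Also $|\Phi-\Phi'|\le\omega\Phi$. Since $b(T)\ge\Phi/\sqrt N$, it follows that
$$|b(T)-b'(T)|\le4\omega\Phi\le4\omega\sqrt N\,b(T).$$
So within a bucket, the two sampling distributions differ pointwise by a factor $\exp(O(\kappa\omega\sqrt N))$. All $N$ draws can be coupled to agree except with probability $O(\kappa\omega N^{3/2})=O(1/K)$.

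When they agree, the Euclidean triangle inequality gives
$$|\tilde\Phi-\tilde\Phi'|\le\sqrt{1+9N}\,\omega\Phi\le4\omega\sqrt N\,\tilde\Phi\le\tilde\Phi/B_{j-1}.$$
The weights are capped at $j+1$, so on common sets
$$|\alpha(T)-\alpha'(T)|=O(A\omega+\omega\sqrt N)\le1/M,$$
provided $c$ is large enough. By Step 3, both weight functions are thin except with probability $4/K$. Proposition 4.1 then gives (7) for $j-1$, with total failure probability $O(1/K)$ at this level.

In the final state, apply (4) with $T=\emptyset$ to both runs. With (5), (6) and (7), this gives
$$\|G-G'\|_2\le3(\sigma_0+1)^r\Phi/B_0=O(\|G\|_2/K).$$
Let $u=G/\|G\|_2$ and $u'=G'/\|G'\|_2$. By Cauchy–Schwarz, the total variation distance between $P$ and $P'$ is
$$\tfrac12\|u^2-u'^2\|_1\le\|u-u'\|_2\le\frac{2\|G-G'\|_2}{\|G\|_2}=O(1/K).$$
Coupling $P$ and $P'$ maximally completes the proof. ∎

### A.3 Stable Deletion

*Proof of Theorem 4.3.* Replace each $g_l$ by the pair $2g_l-1$ and $2g_l+1$, whose signs determine the sign of $g_l$. After doubling $L$, we may assume $|g_l|\ge1$ everywhere.

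Let $K=\lceil c\,\eta^{-1}\log n\rceil$ for a large constant $c$. Set $s_0=1$, and let $s_l$ be the value $\sigma^*$ of Proposition 4.2 for $\sigma=s_{l-1}$. Then, for $l=L,\dots,1$, put
$$w_l=s_L+\sum_{i>l}\Lambda^{(i)},\qquad B^{(l)}=2(w_l+1)^r,$$
where $\Lambda^{(l)}$ is the deletion bound of Proposition 4.2 for $(s_{l-1},B^{(l)},K)$. This order of definition is valid because $\sigma^*$ does not depend on $B$. All these numbers are $K^{O(1)}$.

Start with $F_0=V$. For $l=1,\dots,L$, run Regularize with parameters $(s_{l-1},B^{(l)},K)$ on the user set $F_{l-1}$ and the function
$$U\mapsto g_l(U\cup P_1\cup\dots\cup P_{l-1}).$$
Call the result $(F_l,P_l)$, and write $S_l=F_l\cup P_1\cup\dots\cup P_l$. Return $S=S_L$. It always omits at most $\sum_l\Lambda^{(l)}=K^{O(1)}$ users.

For neighboring databases, both runs evaluate the same aggregates on subsets of the larger user set. Apply Proposition 4.2 successively. Except with probability $O(1/K)\le\eta$, all pinned sets agree, $|F_L\triangle F'_L|\le s_L$, and part 1 holds in every call of both runs.

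On this event, fix $l$. Each of $S$ and $S\cap S'$ is obtained from $S_l$ by deleting at most $w_l$ users of $F_l$. By (1), such a deletion changes $g_l$ by at most
$$(w_l+1)^r\,|g_l(S_l)|/B^{(l)}=|g_l(S_l)|/2.$$
So $g_l(S)$ and $g_l(S\cap S')$ have the same sign. The same argument applies to $g_l(S')$ and $g_l(S\cap S')$. Hence the two sign vectors coincide. ∎

### A.4 Private Explanations

*Proof of Theorem 4.5.* Let $\Psi$ consist of all tests $[\bar f_p\ge y]$ and $[f_p>f_{p'}]$. They have a fixed type, and $|\Psi|\le m(|Y|+m)$. The mechanism calls the exponential mechanism at most $\ell=k(\lceil\log|Y|\rceil+\lceil\log m\rceil+1)$ times. Set
$$\gamma_0=5\ln\frac{(m+1)\ell}{\beta},\qquad\gamma=2\ell\gamma_0,\qquad\eta=\frac{\varepsilon}{5\gamma},\qquad q=\Big\lceil\eta^{-2}\Big(\gamma+\ln\frac{10|\Psi|}{\varepsilon}\Big)\Big\rceil.$$
At most $m\ell$ empirical scores are computed. Theorem 4.3 therefore gives the stated radius and running time.

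**Privacy.** For the analysis, imagine that the whole vector $\hat\pi\in[0,1]^\Psi$ is drawn first. Let $\mathcal A(v)$ be the rest of the mechanism, run on a score vector $v$. Maxima and order statistics are 1-Lipschitz in $\ell_\infty$. So for every event $E$,
$$\Pr[\mathcal A(v)\in E]\le e^{\gamma\|v-v'\|_\infty}\Pr[\mathcal A(v')\in E].\tag{8}$$

Let $\xi=\|\hat\pi-\pi\|_\infty\le1$. Hoeffding's inequality gives
$$\Pr[\xi>\eta]\le2|\Psi|e^{-2q\eta^2}\le e^{-\gamma}\gamma\eta.$$
Hence $\mathbb Ee^{\gamma\xi}\le e^{\gamma\eta}+\gamma\eta\le e^{2\gamma\eta}$. By Jensen's inequality, $\mathbb Ee^{-\gamma\xi}\ge e^{-2\gamma\eta}$.

By (8), the output probabilities of $\mathcal A(\hat\pi)$ are within a factor $e^{2\gamma\eta}$ of those of $\mathcal A(\pi)$, in both directions. By Corollary 4.4 and (8), those of $\mathcal A(\pi)$ change by a factor of at most $e^{\gamma\eta}$ between neighbors. The total factor is $e^{5\gamma\eta}=e^\varepsilon$.

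**Accuracy.** Except with probability $\ell(m+1)e^{-\gamma_0/5}=\beta$, every call returns an option whose score is within $1/5$ of the best. On this event, a "yes" from Ask$(s)$ implies $s\ge2/5$, and a "no" implies $s\le3/5$.

The "no" at the successor of $y_u$ shows that every $p\in\mathcal P_u$ has empirical score below 1 there. So $f_p^-\le y_u$. If $y_u=\max Y$, this inequality is automatic.

The "yes" at $y_u$ shows that some remaining predicate has score at least $2/5$. If $y_u=\min Y$, all the scores equal 1. In both cases the chosen $p_u$ has score at least $1/5$, so $f_{p_u}^+\ge y_u$.

Suppose the rank search ends at $t$. At least $t$ comparison scores are positive, so $\operatorname{rank}^+(p_u)\ge t+1$. At most $t$ of them equal 1, so $\operatorname{rank}^-(p_u)\le t+1$. Both statements also hold at the endpoints $t=0$ and $t=m-1$. ∎

### A.5 Limits of Efficient Explanations

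*Proof of Theorem 5.2.* Consider a table of distinct (user, item) pairs, each owned by its user. Let $h_i(S)$ count the pairs consisting of an item and an $i$-subset of $S$ whose members all hold that item. This is a self-join count. The aggregate
$$g=\sum_{i=1}^r(-1)^{i+1}h_i$$
has degree $r$. It equals the number of distinct items whenever each item has at most $r$ holders.

Encode an $r$-uniform hypergraph $\Gamma$ by letting each vertex hold its incident edges, and take $Y=\{0,\dots,n^r\}$. Writing $e(\cdot)$ for the number of edges, we have
$$g(V\setminus W)=e(\Gamma)-e(\Gamma[W]).$$

Suppose $g$ admits an exponent $C$ with $0<C<r$. Choose
$$b=\min\Big\{\frac12,\frac{r-C}4\Big\},\qquad c=\frac b{2r^2},\qquad a=2bc,\qquad\varepsilon=\frac1{4n^{c}}.$$
These satisfy the hypotheses of Conjecture 5.1. The radius satisfies $\Lambda\le n^{cC+o(1)}=o(n^{cr-a})$.

*Null model.* Let $d=\lceil4/b\rceil$. For $s\le n^{cr}$, the probability that some $s$ vertices span at least $ds$ edges is at most
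$$n^s(s^rn^{-b})^{ds}\le n^{s-bds/2}\le n^{-s}.$$
So with probability $1-o(1)$, the deletion range lies in $[e(\Gamma)-d\Lambda,\ e(\Gamma)]$. For such $\Gamma$, the output is at least $e(\Gamma)-d\Lambda$ with probability at least $0.9$.

*Planted model.* Generate $\Gamma'$ from a null hypergraph $\Gamma$ by adding edges inside the hidden set. With probability $1-o(1)$, that set has between $n^c/2$ and $2n^c$ vertices, and $\Omega(n^{cr-a})>d\Lambda$ edges are added.

Only the tuples of the hidden users change. Deleting and reinserting these users takes at most $4n^c=1/\varepsilon$ neighbor steps. On $\Gamma$, the output exceeds $e(\Gamma)$ with probability at most $0.1$. By group privacy, on $\Gamma'$ it does so with probability at most $0.1\exp(1)<0.3$. So on $\Gamma'$, the output is at least $e(\Gamma')-d\Lambda$ with probability below $0.3$.

*The distinguisher.* Run the mechanism $n$ times. Answer "null" if most outputs are at least the input's edge count minus $d\Lambda$. This has error $o(1)$, contradicting the conjecture and proving part 1.

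For part 2, given an exponent $C$, choose $r>C$. COUNT DISTINCT equals $g$ on the encoded hypergraphs and their sub-databases, so the same reduction applies. ∎

### A.6 Supplementary

**Lemma A.1 (Standard Results).**

1. *Sunflower lemma* [12]. Any family of more than $i!\,(h-1)^i$ distinct $i$-sets contains $h$ sets whose pairwise intersections are all equal.
2. *Hypercontractivity* [20, Theorem 9.21]. If $G$ has degree at most $r$ on the uniform Boolean cube and $s\ge2$, then $\|G\|_s\le(s-1)^{r/2}\|G\|_2$.
3. *Tarski–Seidenberg* [3]. Every first-order formula over the ordered field $\mathbb R$ with rational coefficients is equivalent to a quantifier-free formula with integer coefficients.

**Lemma A.2.** For $z\in[0,1]^I$ with $I$ finite, let $P_z$ be the product of Bernoulli distributions with means $z_i^2/(z_i^2+(1-z_i)^2)$. Then $d_{TV}(P_z,P_{z'})\le2\|z-z'\|_2$.

*Proof.* The $i$-th mean is $\sin^2\vartheta(z_i)$, where $\vartheta(x)=\arctan(x/(1-x))$ and $\vartheta(1)=\pi/2$. The derivative of $\vartheta$ is $1/(x^2+(1-x)^2)\le2$. Put $\delta_i=\vartheta(z_i)-\vartheta(z_i')$. Then
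$$\sum_x\sqrt{P_z(x)P_{z'}(x)}=\prod_i\cos\delta_i.$$
By Cauchy–Schwarz,
$$d_{TV}(P_z,P_{z'})^2\le1-\prod_i\cos^2\delta_i\le\sum_i\sin^2\delta_i\le4\|z-z'\|_2^2.\qquad∎$$
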